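# The Binary Multi-Way Relay Channel Without Frame Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the binary multi-way relay channel when the users' frames are offset by arbitrary numbers of symbols. The relay and the decoders know the offsets, but the encoders use neither the offsets nor their received signals. We give a functional-decode-forward strategy that works for all offsets. It attains the synchronous common-rate capacity whenever the worst downlink is noisier than the uplink by an explicit margin. Among strategies in which the relay decodes the XOR of the inputs, it is exactly optimal for two users, and its linear version is exactly optimal among linear codes for any number of users. A converse for arbitrary codes and relays shows that asynchrony strictly lowers the capacity, for any number of users, when the uplink and the worst downlink have the same cross-over probability $\rho\in(0,1/2)$. For two users, asynchrony then doubles the rate lost to noise as $\rho\to0$, and amplify-forward is optimal to within $O(\rho^{3/2}\log^2(1/\rho))$.

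## 1 Introduction

We ask how much of the gain from decoding functions at a relay survives when the users share no clock. In the binary multi-way relay channel (MWRC), $L$ users exchange messages through a relay that hears the noisy XOR of their inputs. Ong, Johnson, and Kellett [1] showed that functional-decode-forward meets the cut-set bound on this channel, and extended the result to finite fields [2]. The strategy of [1] needs aligned frames twice: pairs of users take turns, and the XOR of their codewords must be a codeword.

We remove the alignment, using the totally asynchronous model of Poltyrev [3] and Hui and Humblet [4]. On a memoryless multiple-access channel, this model forfeits only time sharing, so the noisy XOR channel loses nothing. The relay network behaves differently.

- **Functional decoding survives at a price.** We construct a strategy that needs no alignment. Among strategies in which the relay decodes the XOR of the inputs, we find the best rate exactly for $L=2$, and for every $L$ with linear codes (Theorem 3).
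- **The capacity can drop.** For every $L$, the synchronous capacity is retained on an explicit set of noise levels. It is unattainable by any code when the uplink and the worst downlink are equally noisy (Theorem 4).
- **There is a sharp transition at low noise.** Take $L=2$, or any $L$ with linear codes. Let the uplink and the worst downlink have cross-over probabilities $\rho_0\to0$ and $\rho_0^\theta$. For $0<\theta\le(L-1)/L$, asynchrony costs nothing. For $(L-1)/L<\theta\le1$, no relay operation improves on amplify-forward by more than $o(\rho_0)$ (Theorem 5).

Earlier work on asynchronous physical-layer network coding gives decoders, code constructions, and achievable rates [5–7]. Guard intervals and quasi-cyclic codes [7] suit offsets that are short relative to the frame. Here an offset can be any fraction of a frame, and we know of no earlier converse beyond the cut-set bound.

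Our converse combines Verdú's observation that asynchrony forces stationary inputs [8] with the binary entropy-power inequality of Shamai and Wyner [9]. Our strategy attains equality in that inequality by passing sparse sequences through one common time-invariant filter.

Sec. 2 sets out the model, Sec. 3 proves the converse, and Sec. 4 gives the strategy and the capacity results. Sec. 5 states what remains open.

## 2 Channel Model

The channel is that of [1]:

- Node 0 is the relay, and $[L]=\{1,\dots,L\}$, $L\ge2$, is the set of users. All inputs and outputs are binary.
- The uplink is $Y_0[t]=S[t]\oplus E_0[t]$, where $S=X_1\oplus\cdots\oplus X_L$.
- The downlinks are $Y_i[t]=X_0[t]\oplus E_i[t]$, $i\in[L]$.

All noise symbols are independent, with $\Pr\{E_i[t]=1\}=\rho_i<1/2$ and $\rho_0>0$. Logarithms are to base two, and $H(\rho)$ is the binary entropy function. Put
$$\rho_d=\max_{i\in[L]}\rho_i,\qquad C_0=1-H(\rho_0),\qquad C_d=1-H(\rho_d).$$

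The messages $W_i[m]\in\{0,1\}^k$, $i\in[L]$, $m\in\mathbb Z$, are independent and uniform. User $i$ applies one encoder $x_i:\{0,1\}^k\to\{0,1\}^n$ to each of its messages. With offsets $\tau\in\{0,\dots,n-1\}^L$, it sends
$$X_i[mn+\tau_i+l]=x_i(W_i[m])[l],\qquad 0\le l<n.$$
The encoders do not depend on $\tau$. As in [1], they are *restricted*: they ignore received symbols.

The relay input $X_0[t]$ is any function of $\tau$ and $Y_0[1],\dots,Y_0[t-1]$. Write $A^N=(A[1],\dots,A[N])$. For each horizon $N$, user $i$ uses $\tau$, $Y_i^N$, and its own messages to estimate all messages whose codewords lie within $[1,N]$. The *error rate* is the limit superior, as $N\to\infty$, of the expected fraction of wrong estimates, maximized over senders, receivers, and $\tau$.

A common rate $R$ is *achievable* if, for every $\epsilon>0$, some code has $k/n\ge R-\epsilon$ and error rate at most $\epsilon$. The capacity $C$ is the largest achievable rate. The synchronous capacity is [1]
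$$C_{\rm sync}=\frac{\min\{C_0,C_d\}}{L-1}.$$

We also consider two classes of codes.

- A code is *linear* if every $x_i$ is affine over $\mathbb F_2$. The relay remains arbitrary.
- A code is *XOR-decoding* if $\limsup_N H(S^N|Y_0^N)/N\le\epsilon$ for every $\tau$, with $\epsilon$ as above. This holds whenever the relay can estimate $S$ with a small enough bit error rate.

The corresponding capacities are $C_{\rm lin}$ and $C^\oplus$, and $C^\oplus_{\rm lin}$ when both conditions are imposed.

## 3 An Upper Bound to the Common-Rate Capacity

Let $p*q=p+q-2pq$. For $x,y\in[0,1]$, define
$$\psi(x)=H\!\left(\tfrac{1-x}{2}\right),\qquad \beta=\psi^{-1},\qquad \Psi(x,y)=\psi\big(\beta(x)\beta(y)\big).$$
Thus $\Psi(x,y)$ is the entropy of the XOR of independent bits with entropies $x$ and $y$.

Mrs. Gerber's lemma [10] states that $\Psi$ is convex in each argument separately. It is also nondecreasing in each. Since $\Psi(x,y)-x$ is convex in $x$, nonnegative, and zero at $x=1$, it is nonincreasing in $x$. Hence $\Psi$ is 1-Lipschitz in each argument.

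We use the series
$$1-\psi(x)=\sum_{m\ge1}c_mx^{2m},\qquad c_m=\frac1{2m(2m-1)\ln2},\qquad\sum_m c_m=1, \tag{1}$$
and the abbreviations
$$g(x)=\Psi(x,H(\rho_0)),\qquad \kappa=\sqrt{2\rho_0}\,\log(1/\rho_0).$$

**Theorem 1.** *Let $R>0$ be achievable and put $r=(L-1)R$. Then $r\le\min\{C_0,C_d\}$. With $\sigma=\Psi(r,R)$, we also have*
$$r\le1-H(\rho_0*\rho_d)+\kappa\sqrt{1-\sigma}, \tag{2}$$
$$r+g(\sigma-r)\le1+\kappa\sqrt{C_d-r}, \tag{3}$$
$$(1-\sigma)+(C_d-r)\ge\rho_0\log\frac{\pi}{\rho_0}+(1-r)\log(1-\pi)\quad\text{for all }\pi\in(0,1). \tag{4}$$
*If $R$ is achievable by XOR-decoding codes, then*
$$\sigma\le C_0\qquad\text{and}\qquad r\le C_0-\frac{\Psi(C_0,C_0)-C_0}{L}. \tag{5}$$
*For linear codes, all these statements also hold with $\sigma=1-(1-r)^{L/(L-1)}$.*

The proof uses two lemmas. The first shows that misalignment inflates the entropy of $S$. The second limits what a relay can do with such an input.

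For $\mathcal T\subseteq[L]$, let $S_{\mathcal T}=\bigoplus_{i\in\mathcal T}X_i$. Let $\bar H_{\mathcal T}$ be its entropy rate, averaged over uniform $\tau$. Write $-i$ for $[L]\setminus\{i\}$.

**Lemma 1.** *For any encoders:*

*(a) $\bar H_{\mathcal T\cup\mathcal T'}\ge\Psi(\bar H_{\mathcal T},\bar H_{\mathcal T'})$ for disjoint $\mathcal T,\mathcal T'$.*

*(b) $\Psi(\bar H_{[L]},\bar H_{[L]})-\bar H_{[L]}\le\sum_i(\bar H_{[L]}-\bar H_{-i})$.*

*(c) If the encoders are affine, then $(1-\bar H_{[L]})^{L-1}\le\prod_i(1-\bar H_{-i})$.*

*Proof.* Let $e_{\mathcal T}(\tau)=H(S_{\mathcal T}[0]\mid S_{\mathcal T}[t],\,t<0)$. The law of $S_{\mathcal T}$ is invariant under shifts by $n$, so its entropy rate is the average of its one-step conditional entropies over a period. A time shift moves all offsets equally modulo $n$. Therefore $\bar H_{\mathcal T}=\mathbb E_\tau\, e_{\mathcal T}(\tau)$.

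(a) This is the Shamai–Wyner argument [9]. Condition on $\tau$ and on the pasts of both $S_{\mathcal T}$ and $S_{\mathcal T'}$. The two current bits are then independent, with entropies $h$ and $h'$, say. So $\bar H_{\mathcal T\cup\mathcal T'}\ge\mathbb E\,\Psi(h,h')$. The random variables $h$ and $h'$ depend on disjoint sets of offsets and messages, so they are independent. Their means are $\bar H_{\mathcal T}$ and $\bar H_{\mathcal T'}$. Apply Jensen's inequality in each argument.

(b) For independent binary vectors $A,B,D$, data processing gives $I(D;A\oplus B\oplus D)\le I(D;A\oplus D)$. This is the Kaimanovich–Vershik inequality [11],
$$H(A\oplus B\oplus D)-H(A\oplus B)\le H(A\oplus D)-H(A).$$
Introduce a copy of each user, with independent messages and an independent offset, and add the copies to $S$ one at a time. The copy of user $i$ raises the average entropy rate by no more than it would raise that of $S_{-i}$, namely $\bar H_{[L]}-\bar H_{-i}$. By (a), the final average entropy rate is at least $\Psi(\bar H_{[L]},\bar H_{[L]})$.

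(c) Any finite collection of symbols of $S_{\mathcal T}$ is uniform on an affine subspace, so $e_{\mathcal T}(\tau)\in\{0,1\}$. Conditioning on $X_i$ gives $e_{[L]}\ge e_{-i}$, and $e_{-i}$ does not depend on $\tau_i$. Thus the set $\{\tau:e_{[L]}(\tau)=0\}$ has density $1-\bar H_{[L]}$, and its projection along coordinate $i$ has density at most $1-\bar H_{-i}$. The Loomis–Whitney inequality [12] states that the $(L-1)$-th power of the density of a set is at most the product of the densities of these $L$ projections. □

The second lemma is a form of Mrs. Gerber's lemma for dependent noise. Square-root corrections of this kind appear in other relay and interference converses [13, 14].

**Lemma 2.** *Let $A,E\in\{0,1\}^N$ and a discrete $Z$ be jointly distributed. Suppose that $E$ is marginally i.i.d. Bernoulli$(\rho_0)$. Put $a=H(A|Z)/N$ and $\eta=I(E;A,Z)/N$. Then*
$$H(A\oplus E|Z)/N\ge g(a)-\eta-\kappa\sqrt\eta.$$

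*Proof.* Let $J$ be an independent uniform index in $[1,N]$, and put
$$V=(J,Z,A^{J-1},E^{J-1}),\qquad A'=A[J],\qquad E'=E[J].$$
Since $H(E'|A',V)\ge H(E|A,Z)/N$, we have
$$\eta':=I(E';A',V)\le\eta. \tag{6}$$
The chain rule gives $H(A',E'|V)=a+H(\rho_0)-\eta$, so
$$H(A'|V)=a-\eta+\eta'. \tag{7}$$

Let $E^*$ be an independent Bernoulli$(\rho_0)$ bit, and let $Q(\cdot|V)$ be the conditional law of $A'\oplus E^*$. By (7) and the convexity and Lipschitz property of $g$,
$$H(A'\oplus E^*|V)\ge g(a)-\eta+\eta'. \tag{8}$$
By data processing, the conditional divergence of the law of $A'\oplus E'$ from $Q$ is at most $\eta'$. Put $\Lambda=\log[Q(A'|V)/Q(A'\oplus1|V)]$. Then
$$
\begin{aligned}
H(A'\oplus E'|V)&\ge\mathbb E[-\log Q(A'\oplus E'|V)]-\eta'\\
&=H(A'\oplus E^*|V)+\rho_0\big(\mathbb E[\Lambda|E'=1]-\mathbb E\Lambda\big)-\eta'.
\end{aligned}\tag{9}
$$
As $Q$ takes values in $[\rho_0,1-\rho_0]$, we have $|\Lambda|\le\log(1/\rho_0)$. Also, $\rho_0D(P_{A',V|E'=1}\|P_{A',V})\le\eta'$. Pinsker's inequality therefore bounds the magnitude of the middle term in (9) by
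$$2\rho_0\log(1/\rho_0)\sqrt{\eta'/(2\rho_0)}\le\kappa\sqrt\eta.$$
Combine this with (8), (9), and $H(A\oplus E|Z)/N\ge H(A'\oplus E'|V)$. □

*Proof of Theorem 1.* Take a code with $k/n\ge R-\epsilon$ and error rate at most $\epsilon$, for small $\epsilon$. Put $R_\epsilon=(R-\epsilon)(1-\epsilon)-H(\epsilon)$ and $r_\epsilon=(L-1)R_\epsilon$.

Let $\boldsymbol W$ collect the other users' messages that user $i$ estimates, and let $\boldsymbol W_i$ be its own messages. Fano's inequality, applied to each message, gives for every $\tau$
$$Nr_\epsilon-o(N)\le I(\boldsymbol W;Y_i^N|\boldsymbol W_i)\le\min\{H(S_{-i}^N),\,I(S^N;Y_i^N)\}. \tag{10}$$
Hence $\bar H_{-i}\ge r_\epsilon$. The same argument for a single sender gives $\bar H_{\{i\}}\ge R_\epsilon$. Lemma 1(a), or Lemma 1(c) for linear codes, now gives $\bar H_{[L]}\ge\sigma_\epsilon$, where $\sigma_\epsilon$ is $\sigma$ evaluated at $R_\epsilon$.

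Fix a $\tau$ for which $S$ has entropy rate at least $\sigma_\epsilon$. Let $Z=Y_i^N$ for a user with $\rho_i=\rho_d$, and put
$$s=H(S^N)/N,\qquad y=H(Y_0^N)/N,\qquad j=I(S^N;Z)/N.$$
Then $s\ge\sigma_\epsilon-o(1)$ and $j\ge r_\epsilon-o(1)$. Because the encoders are restricted, $(S^N,E_0^N)\to Y_0^N\to Z$ is a Markov chain and $I(Y_0^N;Z)\le NC_d$. In particular, $j\le\min\{C_0,C_d\}$.

First, apply Lemma 2 with $A=Y_0^N$ and $E=E_0^N$. Here $\eta=y-s\le1-s$ and $a\ge H(\rho_d)-(1-y)$. Therefore
$$s-j\ge H(\rho_0*\rho_d)-(1-y)-(y-s)-\kappa\sqrt{1-s},$$
that is,
$$j\le1-H(\rho_0*\rho_d)+\kappa\sqrt{1-s}. \tag{11}$$

Second, apply Lemma 2 with $A=S^N$ and $E=E_0^N$. Now $\eta=I(Y_0^N;Z)/N-j\le C_d-j$, and $H(Y_0^N|Z)/N\le1-j-\eta$. Therefore
$$j+g(s-j)\le1+\kappa\sqrt{C_d-j}. \tag{12}$$
The left side is nondecreasing in both $j$ and $s$.

Third, observe that the variable $V$ carries the same information in these two applications. Let $B$ be the error indicator of the most probable estimate of $S[J]$ from $V$, and let $E'=E_0[J]$. Since $H(p)\ge2p$ on $[0,1/2]$, (6) and (7) give $2\Pr\{B=1\}\le s-j\le1-j$. Moreover, $B$ is a function of $(S[J],V)$, and $B\oplus E'$ is a function of $(Y_0[J],V)$. By (6),
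$$I(E';B)+I(E';B\oplus E')\le(C_d-j)+(1-s). \tag{13}$$

Bound $H(E'|B)$ and $H(E'|B\oplus E')$ by cross-entropy. In both, assign $E'=1$ probability $\pi$ when the conditioning bit is 1, and probability $\rho_0$ when it is 0. If $E'=1$, exactly one of the two conditioning bits is 1. If $E'=0$, both equal $B$. So the two conditional entropies sum to at most
$$\rho_0\log\frac1{\pi\rho_0}+2\Pr\{B=1\}\log\frac1{1-\pi}+2(1-\rho_0)\log\frac1{1-\rho_0}.$$
Subtracting this from $2H(\rho_0)$ and using (13), we get
$$(1-s)+(C_d-j)\ge\rho_0\log\frac\pi{\rho_0}+(1-j)\log(1-\pi). \tag{14}$$
Let $N\to\infty$ and then $\epsilon\to0$. By monotonicity and continuity, (11), (12), and (14) give (2), (3), and (4).

For an XOR-decoding code, $H(S^N)\le NC_0+H(S^N|Y_0^N)$ gives $\bar H_{[L]}\le C_0+\epsilon$. Hence $\sigma\le C_0$. Lemma 1(b) gives $r_\epsilon\le x-(\Psi(x,x)-x)/L$ at $x=\bar H_{[L]}$. This expression increases with $x$, because $\Psi(x,x)$ is 2-Lipschitz. This proves (5). □

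## 4 Functional-Decode-Forward Without Frame Alignment

A linear map lets a receiver decode the XOR of several sources when the entropy of that XOR is below the channel capacity [15, 16]. We use a time-invariant linear map, since such a map commutes with every offset. It has rate one, so the redundancy must come from its input. Sparse inputs play the same role in MacKay–Neal codes [17].

All users transmit at once. Each receiver separates the other users by rate splitting [18], which replaces the time division of [1].

### 4.1 Coding Strategy

Fix $b\in(0,1)$, integers $M\ge1$ and $K\ge3$, and a small $\gamma>0$. The filter length $\nu$ tends to infinity while these stay fixed. Define
$$\ell_1=\nu,\qquad P_i=K\ell_i,\qquad\ell_{i+1}=2P_i,\qquad n=P_L.$$
Every $P_i$ divides $n$, and $\nu$ is a fixed fraction of $n$.

#### 4.1.1 Uplink

*Layers.* Each user splits each message into $M$ parts of $k_1,\dots,k_M$ bits. Each part of each user has its own independently drawn codebook of length $n$. There are two versions.

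- In the *sparse* version, all codebook entries are i.i.d. Bernoulli$((1-b^{1/M})/2)$.
- In the *linear* version, the word for $w$ is $wG\oplus q$ multiplied coordinatewise by a mask. The entries of $G$ and $q$ are i.i.d. uniform, and the mask entries are i.i.d. Bernoulli$(1-b^{1/M})$.

In the sparse version, we regard all masks as all-one.

*Silent positions.* User $i$ divides its frame into periods of length $P_i$, and sets the last $\ell_i$ positions of each period to zero in every layer. This affects a fraction $1/K$ of its positions. Let $U_i[t]$ be the XOR of its $M$ layers on the common time axis. Write $U_{\mathcal T}=\bigoplus_{i\in\mathcal T}U_i$ and $U=U_{[L]}$.

A silent run of user $i+1$ has length $2P_i$, so it contains a whole silent run of user $i$, whatever the offsets. Hence every frame of user $L$ contains $\nu$ consecutive times at which $U=0$. These patterns act like the protocol sequences of [19].

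*Filter.* Draw $f_0,\dots,f_{\nu-1}$ i.i.d. uniform, once for all users. User $i$ sends
$$X_i[t]=\bigoplus_{l=0}^{\nu-1}f_l\,U_i[t-l]. \tag{15}$$
Each frame of $U_i$ ends in at least $\nu$ zeros, so (15) is a block encoder as defined in Sec. 2. It is affine in the linear version. For every $\tau$, the sum $S$ is the output of the same filter driven by $U$.

#### 4.1.2 Downlink

The relay selects one common silent run per frame, periodically, and cuts $U$ into length-$n$ segments at the ends of these runs. It decodes each segment and maps it through a table $\{0,1\}^n\to\{0,1\}^n$ with independent uniform entries. It transmits the result with a lag of $2n$ symbols. User $i$ first recovers $U_{-i}$ and then separates the layers.

### 4.2 Sufficient Conditions for Reliable Uplink

For $0\le\alpha<1/2$ and $x\ge0$, define
$$\varphi_\alpha(x)=\begin{cases}\psi\big((1-2\alpha)b^x\big)&\text{(sparse)},\\ 1-b^x(1-H(\alpha))&\text{(linear)},\end{cases}\qquad\varphi=\varphi_0.$$
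Given the masks, the XOR of $c$ non-silent layer symbols and an independent Bernoulli$(\alpha)$ bit has conditional entropy $\varphi_\alpha(c/M)$. In both versions, $\varphi_\alpha$ is continuous, increasing, and concave.

Call an event *rare* if its probability over the code, messages, and noise is $2^{-\Omega(n)}$, uniformly in $\tau$ and in time.

An interval of $w\in\{\nu,n\}$ consecutive times uses each codebook column at most once. Its symbols, together with their masks, are therefore independent across time, even if messages repeat. Apply Hoeffding's inequality to their conditional log-probabilities. Except for a rare event, $U_{\mathcal T}$ on this interval lies in a *typical set* of size at most
$$2^{w(\varphi(|\mathcal T|)+\gamma)}, \tag{16}$$
determined by the masks, $\tau$, and the interval. Silent positions only lower the entropy. Likewise, except for a rare event, $E_i$ lies in a fixed typical set of size at most $2^{w(H(\rho_i)+\gamma)}$.

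The relay decodes one symbol at a time, as in the analysis of time-invariant convolutional codes in [20]. Suppose that it knows the $\nu-1$ symbols of $U$ before time $t$. It seeks a typical continuation $u'$ on $[t,t+\nu-1]$ that explains $Y_0$ on this interval with typical noise. It then declares $U[t]=u'[t]$. The true continuation qualifies except for a rare event.

Fix a candidate with $u'[t]\ne U[t]$, and put $e=u'\oplus U$ on the interval. The noise implied by this candidate is
$$E_0[t+m]\oplus\bigoplus_{l=0}^mf_l\,e[t+m-l],\qquad0\le m<\nu.$$
Since $e[t]=1$, the second term is an invertible triangular transform of $f$. The filter is independent of the masks, $U$, and $E_0$, so the implied noise is uniform. By (16), some such candidate qualifies with probability at most $2^{\nu(\varphi(L)+H(\rho_0)+2\gamma-1)}$.

Each segment follows $\nu$ known zeros, so errors do not pass between segments. A union bound over $n$ symbols shows that a segment error is rare, for small $\gamma$, if
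$$\varphi(L)<C_0. \tag{17}$$

### 4.3 Sufficient Conditions for Reliable Downlink

User $i$ knows $U_i$. By (16), it needs to consider at most $2^{n(\varphi(L-1)+\gamma)}$ values of each segment. It selects one whose table entry explains $Y_i$ with typical noise, as in [21]. Each wrong entry is uniform and independent of $Y_i$. So every user $i$ recovers the segment of $U_{-i}$ except for a rare event, for small $\gamma$, if
$$\varphi(L-1)<C_d. \tag{18}$$

It remains to separate the layers. For later use, we allow $U_{-i}$ to be observed through i.i.d. Bernoulli$(\alpha)$ noise. The user decodes layers in the order $m=M,\dots,1$, and by user index within each $m$.

Consider one frame of a layer with index $m$, and subtract all layers earlier in this order. What remains is the wanted word, the noise, and at most $(L-1)m-1$ other layers. Given the masks, the information density of the wanted word is a sum of $n$ terms. Over the random code, these terms are independent and bounded. By concavity, each non-silent position contributes a mean of at least
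$$\Delta_m=\varphi_\alpha\!\left(\tfrac{(L-1)m}{M}\right)-\varphi_\alpha\!\left(\tfrac{(L-1)m-1}{M}\right)>0.$$

Choose $k_m=\lfloor n(1-2/K)\Delta_m\rfloor$ and the threshold $\Gamma=n(1-3/(2K))\Delta_m$. By Hoeffding's inequality, the density of the true word exceeds $\Gamma$ except for a rare event. Given the masks, any other word is independent of the observation, so its density exceeds $\Gamma$ with probability at most $2^{-\Gamma}$. A threshold-decoding error is therefore rare. Each message depends on a number of these steps, and of segments, that does not grow with $n$.

By concavity again,
$$\sum_{m=1}^M\Delta_m\ge\sum_{m=1}^M\frac{\varphi_\alpha\big(\frac{(L-1)(m+1)}M\big)-\varphi_\alpha\big(\frac{(L-1)m}M\big)}{L-1}\ge\frac{\varphi_\alpha(L-1)-\varphi_\alpha\big(\frac{L-1}M\big)}{L-1}.$$
Taking $M$ and $K$ large, we can thus support any rate with
$$(L-1)R<\varphi_\alpha(L-1)-H(\alpha). \tag{19}$$

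### 4.4 Achievable Rates and the Capacity

Define
$$F_L=\psi\big(\beta(C_0)^{(L-1)/L}\big),\qquad F_L^{\rm lin}=1-H(\rho_0)^{(L-1)/L}.$$

**Theorem 2.** *For every $L\ge2$,*
$$C^\oplus\ge\frac{\min\{F_L,C_d\}}{L-1},\qquad C^\oplus_{\rm lin}\ge\frac{\min\{F_L^{\rm lin},C_d\}}{L-1},\qquad C_{\rm lin}\ge\frac{1-H(\rho_0*\rho_d)}{L-1}.$$

*Proof of Theorem 2.* Condition (17) is equivalent to $\varphi(L-1)<F_L$ in the sparse version, and to $\varphi(L-1)<F_L^{\rm lin}$ in the linear version. As $b$ varies, $\varphi(L-1)$ takes every value in $(0,1)$. So (17)–(19), with $\alpha=0$, can be met at any rate below the first or second bound, respectively.

All operations have period $n$. Apart from a bounded number of frames at the two ends, the error probabilities for a fixed code and fixed $\tau$ are thus the same in every frame. Sum the message and segment error probabilities over all senders, receivers, and $n^L$ offsets. The expectation of this sum over the code tends to zero, so one code works for all offsets. The relay obtains $S$ by filtering $U$, so the code is XOR-decoding.

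For the third bound, use the linear version without the filter, and let the relay amplify and forward: $X_0[t]=Y_0[t-1]$. User $i$ sees $U_{-i}$ through Bernoulli$(\rho_0*\rho_i)$ noise. Choose the layer rates for $\alpha=\rho_0*\rho_d$. They serve every user, because each $\Delta_m$ is proportional to $1-H(\alpha)$. Let $b\to0$ in (19). □

**Theorem 3.** *For $L=2$,*
$$C^\oplus=\min\Big\{\psi\big(\sqrt{\beta(C_0)}\big),\,C_d\Big\}.$$
*For every $L\ge2$,*
$$C^\oplus_{\rm lin}=\frac{\min\{1-H(\rho_0)^{(L-1)/L},\,C_d\}}{L-1},$$
*and*
$$\min\{F_L,C_d\}\le(L-1)C^\oplus\le\min\Big\{C_0-\frac{\Psi(C_0,C_0)-C_0}L,\,C_d\Big\}.$$

*Proof of Theorem 3.* Theorem 2 gives the lower bounds. For $L=2$, the condition $\sigma\le C_0$ in (5) reads $\psi(\beta(R)^2)\le C_0$, which is $R\le F_2$. For linear codes it reads $(1-r)^{L/(L-1)}\ge H(\rho_0)$, which is $r\le F_L^{\rm lin}$. The remaining upper bounds are stated in Theorem 1. □

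Strict concavity of $x^{(L-1)/L}$, applied to the weights in (1) for the middle inequality, gives
$$C_0>F_L>F_L^{\rm lin}>\tfrac{L-1}{L}\,C_0.$$
The last term bounds $(L-1)R$ when the relay decodes all messages. Thus, when $C_d>F_L^{\rm lin}$, linear codes are strictly suboptimal for XOR decoding, although they achieve capacity with aligned frames.

For example, take $L=2$ and $C_0=C_d=1/2$. To three decimals, the rates are as follows.

| Strategy | Common rate |
|---|---|
| Synchronous capacity | 0.500 |
| Best asynchronous XOR decoding | 0.321 |
| Best asynchronous XOR decoding with linear codes | 0.293 |
| Amplify-forward | 0.286 |
| Decoding both messages at the relay | 0.250 |

The remaining results place no restriction on the relay.

**Theorem 4.** *Let $L\ge2$.*

*(a) If $C_d\le F_L$, then $C=C_{\rm sync}=C_d/(L-1)$.*

*(b) If $\rho_0=\rho_d\in(0,1/2)$, then $C<C_{\rm sync}$. This also holds on an open neighborhood of these noise levels.*

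*Proof of Theorem 4.* Part (a) follows from Theorems 1 and 2.

For (b), suppose that $r=C_0=C_d$ is achievable. Since $0<R\le r<1$, we have $\beta(R)<1$ and $\beta(r)>0$, so $\sigma>r$. Then
$$r+g(\sigma-r)>C_0+H(\rho_0)=1,$$
contrary to (3). Both sides of (3), evaluated at $r=\min\{C_0,C_d\}$, are continuous in the noise levels. So the violation persists nearby. □

**Theorem 5.** *(a) Fix $L\ge2$ and let $\rho_0=\rho_d=\rho\to0$. Then*
$$\frac2{1+\beta\big(\frac1{L-1}\big)^2}-o(1)\le\frac{1-(L-1)C}{H(\rho)}\le2.$$
*The constant on the left exceeds 1, and equals 2 for $L=2$. With $C_{\rm sync}$ in place of $C$, the ratio is 1.*

*(b) Let $C^*$ be either $C$ with $L=2$, or $C_{\rm lin}$ with any $L\ge2$. At all noise levels,*
$$0\le(L-1)C^*-\big[1-H(\rho_0*\rho_d)\big]\le2\sqrt{\rho_0}\,\log\frac1{\rho_0}\;H(\rho_0*\rho_d)^{L/(2L-2)}. \tag{20}$$

*(c) Let $C^*$ be as in (b). Fix $\theta\in(0,1]$, and let $\rho_d=\rho_0^\theta$ with $\rho_0\to0$. If $\theta\le(L-1)/L$, then $C^*=C_{\rm sync}$ for all small $\rho_0$. If $\theta>(L-1)/L$, then*
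$$(L-1)C^*=1-H(\rho_0*\rho_d)+o(\rho_0),\qquad(L-1)(C_{\rm sync}-C^*)\sim\theta H(\rho_0).$$

*Proof of Theorem 5.* Let $R$ be the capacity in question, $r=(L-1)R$, and $d=1-r$. Theorem 2 gives $d\le H(\rho_0*\rho_d)$.

(a) The upper bound follows from $H(\rho*\rho)\le2H(\rho)$. It also shows that $R\to1/(L-1)$. By (1),
$$1-\sigma=1-\psi\big(\beta(r)\beta(R)\big)\le\beta(R)^2d.$$
Take $\pi=1/\log(1/\rho)$ in (4). Then $d\log(1-\pi)=O(\rho)$ and $\rho\log(\pi/\rho)\sim H(\rho)$. Since $C_d-r=d-H(\rho)$, we obtain
$$\big(1+\beta(R)^2\big)d\ge(2-o(1))H(\rho).$$

(b) For $L=2$, (1) gives $d\ge\beta(r)^2/(2\ln2)$ and $1-\sigma\le\beta(r)^4$. Hence $1-\sigma\le(2\ln2)^2d^2\le2d^2$. For linear codes, $1-\sigma=d^{L/(L-1)}$. In both cases $1-\sigma\le2d^{L/(L-1)}$, and (2) gives (20).

(c) Recall that $H(x)\sim x\log(1/x)$ as $x\to0$. If $\theta\le(L-1)/L$, then eventually $H(\rho_0^\theta)\ge H(\rho_0)^{(L-1)/L}$. This means $C_d\le F_L^{\rm lin}$, and Theorem 2 attains $C_{\rm sync}$.

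If $\theta>(L-1)/L$, the right side of (20) is $\rho_0^{1/2+\theta L/(2L-2)+o(1)}=o(\rho_0)$. Finally, $(L-1)C_{\rm sync}=1-H(\rho_d)$, and the mean value theorem gives
$$H(\rho_0*\rho_d)-H(\rho_d)\sim\theta\rho_0\log(1/\rho_0)\sim\theta H(\rho_0).\qquad\square$$

## 5 Conclusion

With restricted encoders, frame synchronization increases the capacity of the binary MWRC at some noise levels. Without it, the XOR of the inputs must, for some offsets, have more entropy than any one user needs. Sparse layers followed by a common filter make this excess as small as possible for two users. Masked linear layers do so among linear codes for every $L$.

Two questions remain open. We have not found the exact capacity when $C_d>F_L$, only bounds and the low-noise results of Theorem 5. We also do not know whether, for $L\ge3$ and nonlinear codes, $F_L$ is optimal for XOR decoding and the transition stays at $\theta=(L-1)/L$. Both would follow from a nonlinear counterpart of Lemma 1(c), namely $\beta(\bar H_{[L]})^{L-1}\le\prod_i\beta(\bar H_{-i})$, which we have not proved.
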